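\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}

\title{A Square-Root Law for Liquid Democracy\\ with Indivisible Cumulative Ballots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study fine-grained liquid democracy for cumulative ballots when each voter holds $K$ indivisible tokens. For a divisible coin, K\"oppe, Kouteck\'y, Sornat and Talmon showed that delegations can always be resolved with zero regret under three notions of proportionality, and they asked for discrete analogues. We determine the best possible analogue for token ballots, up to a constant factor.

For $m\ge4$ candidates, $K\ge2$ tokens and confidence weights bounded by $w\ge1$, the $\ell_1$-regret that some voter must bear in the worst case is $\Theta(\min\{K,\sqrt{mK},wm\})$ tokens. This holds for all three notions, with $w=\infty$ for exact proportionality. The lower bound also holds for the expected ex post regret of lotteries. With three candidates, two of the notions always admit constant regret, while the third does not. Finally, under exact proportionality and for every fixed $m\ge4$, it is NP-hard to distinguish instances that can be resolved within quota from instances that force regret $\Omega(\sqrt{mK})$.
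\end{abstract}

\section{Introduction}

We first recall how cumulative ballots are delegated and explain what changes when they consist of tokens. We then state our results, relate them to earlier work, and outline the proofs.

\paragraph{Fine-grained liquid democracy (FGLD)}
Liquid democracy lets a voter pass her vote to a delegate, who may pass it on. In its fine-grained form, introduced by Brill and Talmon~\cite{BT} for rankings, different parts of a ballot may go to different delegates. K\"oppe et al.~\cite{KKST} developed this idea for cumulative ballots. A voter groups the candidates into bundles, gives each bundle a budget, and asks that this budget be divided in the proportions used by a delegate. Her \emph{regret} is the $\ell_1$-distance between her ballot and the one she asked for.

They proved, by fixed-point theorems, that zero regret is always attainable under exact proportionality (EP), under an interpolated threshold variant (EP-TI), and under weighted convex combinations (WCC). The last two notions use a default vote and a weight that expresses confidence in the delegate.

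\paragraph{FGLD with tokens}
These theorems need an infinitely divisible coin, whereas cumulative elections usually hand out a whole number of points. K\"oppe et al.~\cite[Section~6]{KKST} propose developing existence theorems for discrete settings, through discrete fixed-point theorems or else through mixed solutions. We ask how much such a theorem can promise in their own model.

\begin{example}
A voter reserves $10$ tokens for two school projects, to which her delegate gives $1$ and $2$ tokens. She asks for $[10/3,20/3]$ and can be given $[3,7]$. This ballot is \emph{within quota}: each entry is the requested amount rounded up or down.
\end{example}

If the delegations are acyclic, then rounding the ballots one after another keeps everybody within quota. The regret is then at most the number $m$ of candidates, whatever the number $K$ of tokens. Since cycles cost nothing with a divisible coin, one might expect the same bound in general.

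\paragraph{Our results}
This expectation fails. For $m\ge4$, $K\ge2$ and weights bounded by $w\ge1$, the optimal worst-case regret under each of the three notions is
\[
\Theta\bigl(\min\{K,\sqrt{mK},\,wm\}\bigr),
\]
where $w=\infty$ for (EP) (Theorem~\ref{thm:main}). Thus, with unrestricted weights, keeping the regret below a small fraction $\epsilon$ of the ballot takes $\Theta(m/\epsilon^2)$ tokens, against $O(m/\epsilon)$ without cycles. Neither lotteries nor violating the budgets lowers this order (Corollary~\ref{cor:lottery}).

With three candidates, regret $17$ is always attainable under (EP) and (WCC) (Theorem~\ref{thm:three}). Under (EP-TI) with unrestricted weights, three voters and three candidates can already force regret $\sqrt K/5$ (Proposition~\ref{prop:small}). Under (EP), for every fixed $m\ge4$, it is NP-hard to tell whether an instance can be resolved within quota or forces regret of the worst possible order (Theorem~\ref{thm:np}).

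\paragraph{Earlier work on rounding}
The closest impossibility result is \cite[Proposition~1]{KKST}, an unsolvable instance for a fourth, discontinuous notion of proportionality. Our construction shares its crossing pairs of candidates, but applies to the notions for which \cite{KKST} proves existence. We know of no earlier regret bounds for token ballots in this model.

Rounding one ballot is the classical apportionment problem~\cite{BY}. For multidimensional apportionment, Cembrano et al.~\cite{CCV} show that deviations from the marginals can be bounded independently of the number of seats. In our setting the error grows with $K$, because the quotas themselves depend on rounded ballots. Rounding a continuous fixed point is a standard route to approximate pure equilibria~\cite{DP,AS}, and Azrieli and Shmaya~\cite{AS} give nearly tight limits on the existence of such equilibria in Lipschitz games. The use of noisy amplifiers and Boolean gates inside a feedback loop comes from hardness proofs for equilibria~\cite{DGP,DFHM}.

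\paragraph{Technical overview}
Suppose that a voter $u$ divides $t$ tokens between two candidates. Their ratio moves in steps of about $1/t$, so a voter who follows $u$ with a budget of order $K$ sees jumps of about $K/t$ tokens. If all regrets are much smaller than this, then a chain of delegations can detect which candidate $u$ prefers, amplify the answer, and ask $u$ to prefer the other. Then $u$ has regret of order $t$. Taking $t\approx\sqrt K$ balances the two costs.

The chain is long, but the regret needed to disrupt it grows geometrically along it. Hence a fixed weighted average of the regrets is large, and such averages add up over disjoint groups of candidates. Using about $m/4$ groups gives $\sqrt{mK}$. For the matching upper bound, we take a fixed point in which every variable entry is large, so that rounding hardly changes any ratio.

\paragraph{Paper structure}
Sections~\ref{sec:model} and~\ref{sec:notions} define the model and give a first impossibility example. Section~\ref{sec:exist} proves the tight bound and treats three candidates. Section~\ref{sec:gen} extends the lower bound to lotteries and to computation.

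\section{Formal Model}\label{sec:model}

We write $\|\cdot\|$ for the $\ell_1$-norm and $x_{v,S}$ for the restriction of row $v$ of a matrix $x$ to a set $S$ of columns. To \emph{round} a vector with an integer sum is to replace each entry by its floor or ceiling while preserving the sum. This is always possible.

An instance has a set $V$ of voters, a set $C$ of $m$ candidates, and $K$ tokens per voter. Each voter $v$ partitions $C$ into \emph{bundles} $S$ with integer \emph{budgets} $b_{v,S}\ge0$ that sum to $K$. A singleton bundle is a \emph{direct vote}. Every other bundle has a positive budget, a \emph{delegate} $\delta(v,S)\ne v$, a \emph{weight} $w_{v,S}>0$, and a \emph{default} $d_{v,S}\in\mathbb R_{\ge0}^S$ of norm $b_{v,S}$.

A \emph{solution} is a matrix $x\in\mathbb R_{\ge0}^{V\times C}$ with $\|x_{v,S}\|=b_{v,S}$ for all bundles. We are interested in \emph{integer solutions}. Given a best-response function $f$, the \emph{regret} of $v$ is
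\[
r_v(x)=\|f(x)_v-x_v\|,
\]
and the regret of $x$ is $\max_v r_v(x)$. An integer solution is \emph{within quota} if each $x_{v,S}$ is a rounding of $f(x)_{v,S}$. Dividing budgets, defaults and ballots by $K$ gives the normalization of~\cite{KKST}.

\section{Notions of Proportionality}\label{sec:notions}

The three notions have a common form. For a direct vote, the best response is the budget. For a delegated bundle with budget $b$ and default $d$, put $y=x_{\delta(v,S),S}$. Then
\begin{equation}\label{eq:f}
f(x)_{v,S}=b\cdot\frac{y+\tau d}{\|y\|+\tau b},\qquad
\tau=\begin{cases}
0&\text{under (EP)},\\
\max\{0,\ 1/w_{v,S}-\|y\|/K\}&\text{under (EP-TI)},\\
1/w_{v,S}&\text{under (WCC)}.
\end{cases}
\end{equation}
If $y=0$ under (EP), then every division of $b$ is a best response, and regret is measured to the nearest one. These definitions make sense for every nonnegative matrix $x$, even one that violates the budgets.

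\begin{lemma}\label{lem:lip}
Let $x,x'$ give the delegate of a bundle the vectors $y,y'$, both nonzero in the case of (EP). Then
\[
\|f(x)_{v,S}-f(x')_{v,S}\|\le \frac{4b\,\|y-y'\|}{\|y\|+\tau b}.
\]
Under (EP-TI) and (WCC), the right-hand side is at most $4w_{v,S}\|y-y'\|$.
\end{lemma}

\begin{proof}
Put $a=y+\tau d$ and $a'=y'+\tau'd$. Since $|\tau-\tau'|\le\|y-y'\|/K$ and $b\le K$, we have $\|a-a'\|\le2\|y-y'\|$. The normalized vectors $a/\|a\|$ and $a'/\|a'\|$ are at distance at most $2\|a-a'\|/\|a\|$, which gives the first claim. For the second, $\tau\ge1/w_{v,S}-\|y\|/K$ implies $\|y\|+\tau b\ge b/w_{v,S}$.
\end{proof}

The next example shows the effect of indivisibility in a small election.

\begin{example}\label{ex:small}
For an integer $t\ge1$, let $K=24t(2t+1)$, $A=K/3$ and $\theta=K/2+4t$. Table~\ref{tab:small} defines an instance with three voters and three candidates.
\end{example}

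\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|c|c|c|}\hline
voter&bundle&budget&delegate&weight&default&direct vote\\\hline
$v$&$\{c_1,c_2\}$&$K-t$&$u$&$K/\theta$&$[0,K-t]$&$t$ for $c_3$\\
$v'$&$\{c_2,c_3\}$&$2A$&$v$&$K$&any&$A$ for $c_1$\\
$u$&$\{c_1,c_3\}$&$K$&$v'$&$K$&any&$0$ for $c_2$\\\hline
\end{tabular}
\caption{The instance of Example~\ref{ex:small}.}\label{tab:small}
\end{table}

\begin{proposition}\label{prop:small}
Under (EP-TI), every integer solution of Example~\ref{ex:small} has regret greater than $2t$, and $2t>\sqrt K/5$.
\end{proposition}

\begin{proof}
The last inequality follows from $K\le72t^2$. Suppose that the regret is at most $2t$, so that every entry is within $t$ of its best response. The voters $v'$ and $u$ have $\tau=0$, because their delegates give their bundles at least one token.

If $x_{v,c_2}\ge t+1$, then $f(x)_{v',c_3}\le 2At/(2t+1)=A-8t$. Hence $x_{v',c_3}\le A-7t$ and
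\[
f(x)_{u,c_1}\ge KA/(2A-7t)\ge K/2+21t/4.
\]
It follows that $x_{u,c_1}\ge\theta$. So $f(x)_{v,c_2}=0$, a contradiction.

If $x_{v,c_2}\le t$, then $x_{v',c_3}\ge A-t$ and $f(x)_{u,c_1}\le KA/(2A-t)\le K/2+t$. Hence $x_{u,c_1}\le\theta-2t$. Voter $v$ now has $\tau\ge2t/K$, and her denominator in~\eqref{eq:f} is at most $\theta$. Using $t\le K/72$ and $\theta\le5K/9$, we obtain $f(x)_{v,c_2}\ge 2t(K-t)^2/(K\theta)>3t$, again a contradiction.
\end{proof}

This example relies on the subtraction in the definition of (EP-TI). Our general lower bound will use only the fact that $0\le\tau\le1/w_{v,S}$.

\section{Existence of Approximate Integer Solutions}\label{sec:exist}

Fix one of the three notions. Let $\rho(m,K,w)$ be the supremum, over all instances with $m$ candidates, $K$ tokens and weights at most $w$, of the least regret of an integer solution. The number of voters is unrestricted. The value $w=\infty$ means that the weights are unrestricted, and for (EP) we always take $w=\infty$.

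\begin{theorem}\label{thm:main}
There is an absolute constant $\kappa>0$ such that, under each of (EP), (EP-TI) and (WCC), for all $m\ge4$, $K\ge2$ and $1\le w\le\infty$ (with $w=\infty$ under (EP)),
\[
\kappa\,\Phi\le\rho(m,K,w)\le9\,\Phi,\qquad\text{where }\Phi=\min\{K,\sqrt{mK},\,wm\}.
\]
The lower bound is witnessed by an instance with $O(\log K)$ voters.
\end{theorem}

Our proof gives $\kappa=10^{-9}$; we have not tried to optimize this constant.

\subsection*{The Upper Bound}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Every solution has regret at most $2K$.

Under (EP-TI) and (WCC), Brouwer's theorem gives a real solution with zero regret, as in~\cite{KKST}. Round each of its bundles. By Lemma~\ref{lem:lip}, a bundle $S$ contributes at most $|S|+4w|S|$ to the regret, so the regret is at most $5wm$.

It remains to prove the bound $9\sqrt{mK}$, for which we may assume $m\le K$. Let $t=\lceil\sqrt{2K/m}\rceil$. Call a bundle \emph{small} if it is a singleton or has budget at most $t|S|$, and \emph{large} otherwise. Fix an arbitrary integer division of each small bundle. It contributes at most $2t|S|$ to the regret in any solution.

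Let $P$ be the polytope of solutions that use these divisions and in which all entries of large bundles are at least $t$. For each large bundle define
\[
\tilde f(x)_{v,S}=t\cdot\mathbf 1+\Bigl(1-\frac{t|S|}{b_{v,S}}\Bigr)f(x)_{v,S}.
\]
The delegate's vector is either zero throughout $P$ or nowhere zero on $P$. In the first case, under (EP), we fix one best response. Thus $\tilde f$ defines a continuous map from $P$ to itself, and it has a fixed point $z$. Let $x$ be obtained by rounding every bundle of $z$.

Each entry of $z$ is an integer or is at least $t$. Therefore rounding moves each delegate's vector $y$ by at most $\|y\|/t$, and a nonzero vector stays nonzero. By Lemma~\ref{lem:lip}, a large bundle contributes at most
\[
\|x_{v,S}-z_{v,S}\|+\|z_{v,S}-f(z)_{v,S}\|+\|f(z)_{v,S}-f(x)_{v,S}\|\le|S|+2t|S|+4b_{v,S}/t.
\]
Summing over the bundles gives $r_v(x)\le m+2tm+4K/t\le3m+4\sqrt{2mK}\le9\sqrt{mK}$.
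\end{proof}

\subsection*{The Lower Bound}

We construct a \emph{block} of four candidates $p_1,q_1,p_2,q_2$, on which every voter spends $k\le K$ tokens. We call $(p_i,q_i)$ \emph{pair $i$}. All weights in the block equal a parameter $g$ with
\[
\Gamma\le g\le\sqrt k,\qquad\text{where }\Gamma=2\cdot10^6.
\]
Put
\[
R=g/\Gamma,\qquad t=\lceil200k/g\rceil,\qquad s_j=1.1^j/(20t),
\]
and let $L$ be the least index with $s_L\ge1/30$. Then $R\ge1$, $200g\le t\le201k/g$, $s_L<1/20$ and $L=O(\log k)$.

The voters are $u$, $J$, $I$ and, for $0\le j\le L$, a \emph{layer} of four voters $X_j^1,X_j^2,Y_j^1,Y_j^2$. Table~\ref{tab:block} lists their delegations and a \emph{reference ballot} $z_v$ for each of them. In the order $p_1,q_1,p_2,q_2$, we use
\[
z^1=\tfrac k8[1,1,3,3],\qquad z^2=\tfrac k8[3,3,1,1].
\]

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|l|c|}\hline
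voter&reference ballot&delegated bundles&direct votes\\\hline
$u$&$[t/2,t/2,k-t,0]$&$\{p_1,q_1\}$ to $I$&$p_2,q_2$\\
$X_0^i$&$z^i$&$\{p_1,q_1\}$ to $u$&$p_2,q_2$\\
$X_j^i$, $j\ge1$&$z^i$&$\{p_1,q_1\}$ to $Y_{j-1}^1$ and $\{p_2,q_2\}$ to $Y_{j-1}^2$&none\\
$Y_j^i$&$z^i$&$\{p_1,q_2\}$ and $\{p_2,q_1\}$ to $X_j^i$&none\\
$J$&$\frac k4[1,1,1,1]$&$\{p_2,q_2\}$ to $Y_L^2$&$p_1,q_1$\\
$I$&$\frac k4[1,1,1,1]$&$\{p_1,p_2\}$ and $\{q_1,q_2\}$ to $J$&none\\\hline
\end{tabular}
\caption{One block; here $i\in\{1,2\}$.}\label{tab:block}
\end{table}

The budget of a bundle is its total in the reference ballot, with one exception: the direct votes of $X_0^i$ for $p_2$ and $q_2$ are multiplied by $1-3s_0$ and $1+3s_0$, respectively. This bias serves to break a tie in the ballot of $u$. Each voter's vector of budgets is then rounded. All defaults are proportional to the reference ballots. Note that on every delegated bundle, the reference ballots of the voter and of her delegate are proportional.

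Let $x$ be any nonnegative integer matrix, and let $r_v$ be the regret of $v$ within the block. For $z_{v,c}>0$, define the relative deviation $\xi_{v,c}=x_{v,c}/z_{v,c}-1$. Define the relative errors
\[
e_u=2(r_u+1)/t,\qquad e_v=8(r_v+1)/k\quad(v\ne u).
\]
The first lemma describes how a deviation passes through one delegation.

\begin{lemma}\label{lem:step}
Let $v$ delegate $S=\{c,c'\}$, let $y$ be the delegate's vector, and let $\pi=z_{v,c}/\|z_{v,S}\|$. Suppose that
\[
y_c\ge(1+\alpha)\pi N\quad\text{and}\quad y_{c'}\le(1-\beta)(1-\pi)N,
\]
where $N\ge100k/g$, $|\alpha|,|\beta|\le1/20$ and $\alpha+\beta\ge0$. Then
\[
\xi_{v,c}\ge0.9(1-\pi)(\alpha+\beta)-e_v\quad\text{and}\quad
\xi_{v,c'}\le-0.9\pi(\alpha+\beta)+e_v.
\]
\end{lemma}

\begin{proof}
Let $b$ be the budget. As $\pi\ge1/4$, we have $\|y\|\ge y_c\ge23k/g\ge23\tau b$. Thus $\mu=\|y\|/(\|y\|+\tau b)$ is at least $23/24$. By~\eqref{eq:f}, the share of $c$ in the best response is
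\[
\pi+\mu\Bigl(\frac{y_c}{\|y\|}-\pi\Bigr)
\ge\pi+\frac{23}{24}\cdot\frac{\pi(1-\pi)(\alpha+\beta)}{1+\pi\alpha-(1-\pi)\beta}
\ge\pi+0.9\,\pi(1-\pi)(\alpha+\beta).
\]
The remaining share goes to $c'$. Since $b$ is within $1$ of $\|z_{v,S}\|$, each entry of $x_{v,S}$ is within $r_v+1$ of its share of $\|z_{v,S}\|$. Now divide by the reference entries, which equal $t/2$ for $u$ and are at least $k/8$ for the other voters.
\end{proof}

When the delegate $\delta$ is not $u$, we take $N=\|z_{\delta,S}\|\ge k/4$. The conditions on $y$ then read $\xi_{\delta,c}\ge\alpha$ and $\xi_{\delta,c'}\le-\beta$.

Put $\sigma=1$ if $x_{u,p_1}>x_{u,q_1}$, and $\sigma=-1$ otherwise. We say that $v$ \emph{leans by $\alpha$} on pair $i$ if $\sigma\xi_{v,p_i}\ge\alpha$ and $\sigma\xi_{v,q_i}\le-\alpha$. Here $\alpha$ may be negative. The next lemma shows that the layers detect $\sigma$.

\begin{lemma}\label{lem:detect}
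Suppose that $t/2\le x_{u,p_1}+x_{u,q_1}\le2t$ and that, for all $j$, every voter of layer $j$ has $r_v\le1.1^jR$. Then $Y_L^i$ leans by $1/25$ on pair $i$, for $i=1,2$.
\end{lemma}

\begin{proof}
Since $6400Rt\le6400\cdot201k/\Gamma\le k$, a voter of layer $j$ has $e_v\le16\cdot1.1^jR/k\le s_j/20$. We prove the following statement by induction on $j$.
\begin{quote}
$(*)$ Both $X_j^1$ and $X_j^2$ lean by $\alpha_1$ on pair $1$ and by $\alpha_2$ on pair $2$, for some $\alpha_1,\alpha_2\in[-1/20,1/20]$ with $\alpha_1+\alpha_2=2s_j$.
\end{quote}

For $j=0$, apply Lemma~\ref{lem:step} with $N=x_{u,p_1}+x_{u,q_1}\ge t/2$. If $\sigma=1$, then integrality gives $x_{u,p_1}\ge(N+1)/2$, so we can take $c=p_1$ and $\alpha=\beta=1/(2t)=10s_0$. Thus $X_0^i$ leans by $8.95s_0$ on pair $1$. By her direct votes, she leans by $-3.05s_0$ on pair $2$. Hence $(*)$ holds with $(\alpha_1,\alpha_2)=(6s_0,-4s_0)$. If $\sigma=-1$, take $c=q_1$ and $\alpha=\beta=0$. Now $X_0^i$ leans by $-0.05s_0$ on pair $1$ and by $2.95s_0$ on pair $2$. Hence $(*)$ holds with $(-0.5s_0,2.5s_0)$.

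Assume $(*)$ for $j$. The rest of the block is symmetric under exchanging each $p_i$ with $q_i$, apart from the rounding of budgets, which Lemma~\ref{lem:step} allows for. So let $\sigma=1$. Apply Lemma~\ref{lem:step} to the two bundles of $Y_j^i$, once with $c=p_i$ and $\pi=1/4$, and once with $c'=q_i$ and $\pi=3/4$. It shows that $Y_j^i$ leans on pair $i$ by
\[
0.9\cdot\tfrac34\cdot2s_j-s_j/20=1.3s_j.
\]
If $j<L$, then $1.3s_j<1/20$. Lemma~\ref{lem:step} with $\pi=1/2$ shows that $X_{j+1}^1$ and $X_{j+1}^2$ lean on both pairs by $1.17s_j-s_{j+1}/20\ge s_{j+1}$, which is $(*)$ for $j+1$. If $j=L$, then $1.3s_L\ge1/25$ completes the proof.
\end{proof}

Let $\lambda_v=1.1^{-j}$ for the voters of layer $j$, and let $\lambda_u=\lambda_J=\lambda_I=1$. These numbers sum to at most $47$, whatever $L$ is.

\begin{lemma}\label{lem:block}
Every nonnegative integer matrix satisfies $\sum_v\lambda_vr_v>R$.
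\end{lemma}

\begin{proof}
Otherwise $r_v\le R/\lambda_v$ for every $v$. Then $x_{u,p_1}+x_{u,q_1}$ is within $R\le t/2$ of $t$, so Lemma~\ref{lem:detect} applies. Moreover, $e_u,e_J,e_I\le0.002$.

Suppose that $\sigma=1$. By Lemma~\ref{lem:step}, voter $J$ leans by $0.9/25-0.002=0.034$ on pair $2$. Her direct votes give $|\xi_{J,p_1}|,|\xi_{J,q_1}|\le0.002$. Apply Lemma~\ref{lem:step} to $I$, first with $(c,c',\alpha,\beta)=(p_2,p_1,0.034,-0.002)$ and then with $(q_1,q_2,-0.002,0.034)$. We obtain $\xi_{I,p_1}\le-0.012$ and $\xi_{I,q_1}\ge0.012$.

A last application, to $u$, gives $\xi_{u,q_1}>0>\xi_{u,p_1}$. Hence $x_{u,q_1}>x_{u,p_1}$, contradicting $\sigma=1$. For $\sigma=-1$, the symmetric argument gives $x_{u,p_1}>x_{u,q_1}$, which is also a contradiction.
\end{proof}

We now combine blocks. The following proposition implies the lower bound in Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:average}
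For all parameters as in Theorem~\ref{thm:main}, there are an instance with $O(\log K)$ voters and a probability distribution $\nu$ on its voters such that every nonnegative integer matrix $x$ satisfies $\sum_v\nu_vr_v(x)\ge10^{-9}\Phi$.
\end{proposition}

\begin{proof}
Let $g=\min\{w,\sqrt{K/m}\}$, so that $\Phi=\min\{K,mg\}$.

Suppose first that $g\ge\Gamma$. Form $h=\lfloor m/4\rfloor\ge m/7$ disjoint blocks, and give the remaining candidates direct votes of zero. Divide the $K$ tokens among the blocks so that each gets at least $\lfloor K/h\rfloor\ge g^2$. Identify voters with the same name in different blocks; a voter who does not occur in a block votes directly there. A voter's regret is at least the sum of her regrets in the blocks. Hence Lemma~\ref{lem:block} gives $\sum_v\lambda_vr_v(x)\ge hR$. For $\nu$ proportional to $\lambda$, the average regret is at least $mg/(7\cdot47\,\Gamma)\ge10^{-9}\Phi$.

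Suppose now that $g<\Gamma$, so that $\Phi\le\Gamma\min\{m,K\}$. Choose
\[
h=\min\{\lfloor(m-1)/2\rfloor,\lfloor K/2\rfloor\}\ge\min\{m,K\}/4
\]
disjoint pairs of candidates. One voter directly gives one token to each of these $2h$ candidates. A second voter delegates each pair to her, with budget $1$, weight $1$ and default $[1/2,1/2]$. Both give their remaining tokens to a spare candidate. On each pair, either the first voter deviates from $[1,1]$, or the second voter's best response is $[1/2,1/2]$. In both cases the pair contributes at least $1$ to the sum of the two regrets. Their average is therefore at least $h/2\ge\Phi/(8\Gamma)$.
\end{proof}

\subsection*{Three Candidates}

Under (EP) and (WCC), four is the least number of candidates for which the regret is unbounded.

\begin{theorem}\label{thm:three}
Under (EP), and under (WCC) with arbitrary weights, every instance with at most three candidates has an integer solution with regret at most $17$.
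\end{theorem}

\begin{proof}
By adding candidates with no support, we may assume $m=3$. Each voter has at most one delegate, so the delegation cycles are disjoint. A voter outside the cycles can round her best response once her delegate's ballot is known. It remains to treat one cycle $v_0,\dots,v_{\ell-1}$, in which $v_i$ delegates to $v_{i-1}$ and indices are taken modulo $\ell$. Under both notions, the value $\tau$ of each voter is a constant.

A voter who delegates all of $C$ has best response $(y+\tau d)/(1+\tau)$, which is $1$-Lipschitz in $y$. If all voters of the cycle do so, then rounding a real fixed point gives regret at most $6$.

Otherwise, we give each $v_i$ a pair $S_i$ with $b_i$ tokens and a fixed integer entry outside $S_i$. Voters who delegate a pair already have this form. Go around the cycle starting from one of them. If $v_i$ delegates $C$, then put $S_i=S_{i-1}$. Her best response outside $S_i$ is a constant, and we fix her entry there to a nearest integer. We rescale her best response on $S_i$ to the remaining $b_i$ tokens. This modification moves her best response by at most $1$ in norm.

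If some $b_i\le2$, then divide these tokens arbitrarily and let the other voters round their modified best responses in turn. The regret is at most $5$. So assume that all $b_i\ge3$.

Describe the ballot of $v_i$ by her first entry $a_i\in[1,b_i-1]$ on $S_i$, and call $a_i/(b_i-a_i)$ its \emph{odds}. Let $F_i(a_{i-1})$ be the first entry of her modified best response, truncated to $[1,b_i-1]$. Truncation moves the response by at most $2$ in norm. The two entries of $y+\tau d$ on $S_i$ are nonnegative linear combinations of $a_{i-1}$ and $b_{i-1}-a_{i-1}$. They are not both zero, since $S_i\cap S_{i-1}\ne\emptyset$. Thus $F_i$ is constant, or it acts on log-odds as a truncation of a map
\[
s\mapsto\ln\frac{\alpha e^s+\beta}{\alpha'e^s+\beta'},\qquad\alpha,\beta,\alpha',\beta'\ge0.
\]
The derivative of this map lies in $[-1,1]$. Hence $F_i$ does not increase distances in log-odds.

By the intermediate value theorem, there are reals $z_i$ with $z_i=F_i(z_{i-1})$ for all $i$. Let $h=\min_i\min\{z_i,b_i-z_i\}$, attained without loss of generality at $i=0$, and let $H=\lfloor h\rfloor\ge1$. Rounding any $z_i$ up or down changes its odds by a factor of at most $\Lambda=(1+1/H)^2$.

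Put $a_0=\lfloor z_0\rfloor$. For $i=1,\dots,\ell-1$, obtain $a_i$ by rounding $F_i(a_{i-1})$ down if it is at least $z_i$, and up otherwise. Then $a_i$ lies between $z_i$ and $F_i(a_{i-1})$, or it is the floor or ceiling of $z_i$. By induction, the odds of $a_i$ and $z_i$ differ by a factor of at most $\Lambda$, and so do those of $F_0(a_{\ell-1})$ and $z_0$. In particular, the entry of size $h$ changes by a factor of at most $\Lambda$, which gives
\[
|F_0(a_{\ell-1})-z_0|\le h(\Lambda-1)\le(H+1)(2H+1)/H^2\le6.
\]
So $v_0$ has regret at most $2\cdot7+2+1=17$, and the other voters of the cycle have regret at most $5$.
\end{proof}

\section{Generalizations}\label{sec:gen}

We first consider mixed solutions, with regret measured ex post, against the ballots actually drawn. Taking expectations in Proposition~\ref{prop:average} gives the following.

\begin{corollary}\label{cor:lottery}
For all parameters as in Theorem~\ref{thm:main}, there is an instance in which every probability distribution over nonnegative integer matrices gives some voter expected regret at least $\kappa\Phi$. The ballots may be correlated and may violate the budgets.
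\end{corollary}

One might still hope to recognize the instances that can be resolved well. Under (EP), this is hard even when the only alternative is regret of the worst possible order.

\begin{theorem}\label{thm:np}
There is an absolute constant $\kappa'>0$ such that, under (EP), for every fixed $m\ge4$ and with $K$ given in unary, it is NP-hard to distinguish between the following cases:
\begin{enumerate}
\item some integer solution is within quota;
\item every integer solution has regret at least $\kappa'\sqrt{mK}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We reduce from satisfiability of a formula $\varphi$. We modify a block with $g=\sqrt k$, where $k$ is a large multiple of $8$, so that $u$ is contradicted only when $\varphi$ is false.

The \emph{value} of a voter $v$ on an ordered pair $(c,c')$ is $(x_{v,c}-x_{v,c'})/(x_{v,c}+x_{v,c'})$. We first describe three modules under \emph{exact evaluation}, in which every voter of the module plays her real best response. They use constants $D$ and $\eta$ that we fix below.

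\emph{Amplifiers.} Consider a layer as in Table~\ref{tab:block} with $j\ge1$, whose $X$-voters delegate pairs $1$ and $2$ to two input voters. If the inputs have values at least $s\ge0$ on these pairs, then $Y^i$ gives at least $\frac k2\cdot\frac{1+s}{4-2s}$ to $p_i$ and at most $\frac k2\cdot\frac{1-s}{4+2s}$ to $q_i$. Her value on pair $i$ is therefore at least
\[
\psi(s)=3s/(2+s^2).
\]
Negative values behave symmetrically. For $0<s\le1$, the iterates of $\psi$ increase to $1$. An \emph{amplifier} is a chain of $D$ layers. We say that a layer \emph{holds} a sign $\pm1$ if, for both $i$, the value of $Y^i$ on pair $i$ is within $\eta$ of that sign. We read $1$ as true and $-1$ as false.

\emph{Restorers.} A \emph{relay} is a voter who delegates one pair with budget $k/2$ and directly gives $k/4$ to each other candidate. On her pair she inherits her delegate's value. If this value is $s$ on $(c,c')$, then her values on $(c,c'')$ and $(c'',c')$ are $s/(2+s)$ and $s/(2-s)$, for any third candidate $c''$. Any ordered pair can be turned into any other by at most three such replacements. So, given an input voter with value $s$ on some ordered pair, a constant number of relays produces values on pairs $1$ and $2$ that have the sign of $s$ and magnitude at least $|s|/27$. A \emph{restorer} consists of these relays followed by an amplifier.

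\emph{Gates.} Take two input layers. A voter $G$ delegates pair $1$ to $Y^1$ of the first and pair $2$ to $Y^2$ of the second, each with budget $k/2$. A voter $G'$ delegates $\{p_1,q_1,p_2\}$ to $G$ with budget $5k/8$ and directly gives $3k/8$ to $q_2$. The value of $G'$ on $(q_1,q_2)$ is $1/4$ for input values $(-1,-1)$, it is $-1/11$ for $(-1,1)$, and it is $-1$ if the first input value is $1$. Attaching a restorer to $G'$ gives a NOR \emph{gate}.

By continuity, fix $0<\eta\le1/2$ such that input values within $\eta$ of $\pm1$ give $G'$ a value with the same sign as above and magnitude at least $1/25$. Then fix $D$ such that the $D$-th iterate of $\psi$ maps $1/675$ to at least $1-\eta/2$.

Each module is acyclic and has constant size. Under exact evaluation from the inputs just described, every delegate inside it gives at least $k/8$ to the bundle delegated to her. Compare an actual solution with the exact evaluation from the same input ballots. By Lemma~\ref{lem:lip} and induction along the module, if all regrets in it are at most a sufficiently small fraction of $k$, then the two differ by at most a constant times the largest regret. Hence there is a constant $\eta'>0$ such that the following hold whenever the voters of the module have regret at most $\eta'k$.
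\begin{itemize}
\item An amplifier fed by a layer that holds a sign ends in a layer that holds the same sign.
\item A restorer with input value $s$, where $|s|\ge1/25$, ends in a layer that holds the sign of $s$.
\item A gate whose input layers hold signs ends in a layer that holds their NOR.
\end{itemize}

\emph{The instance.} Keep $u$ and layers $0,\dots,L$ of the block, remove $J$ and $I$, and attach a restorer to pair $1$ of $Y_L^1$. For each variable of $\varphi$, add two voters who delegate pair $1$ to each other with budget $1$ and give their other tokens to $p_2$. In an integer solution their values on pair $1$ are $\pm1$. Attach a restorer to the first of them.

Use gates to compute the statement ``$\varphi$ is true or $\sigma=-1$''. Follow them by a \emph{tail} of $\lceil2\log_2k\rceil$ amplifiers, and let $u$ delegate pair $1$ to the last voter $Y^1$ of the tail. We have added $M=O(|\varphi|+\log k)$ voters. Choose $k$ polynomial in $|\varphi|$ such that $R=\sqrt k/\Gamma$ satisfies $R\ge4$ and $\eta'k\ge MR$. Finally, take $h=\lfloor m/4\rfloor$ copies of this block, on the same voters and disjoint candidates, so that $K=hk$.

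\emph{Satisfiable formulas.} In each block, give both voters of every variable its value in a satisfying assignment, and let $u$ put all $t$ tokens of pair $1$ on $p_1$. Let the other voters round their best responses in acyclic order. Their regrets in the block are at most $4$. By Lemma~\ref{lem:detect} and the properties of the modules, the circuit ends in a layer that holds $1$.

In the tail, round every $p_i$ up and every $q_i$ down. This is possible because each bundle there contains one candidate of each kind. With this rounding, each layer still turns values of at least $s$ into values of at least $\psi(s)$. Since $1-\psi(s)\le\frac23(1-s)$ for $s\ge1/2$, the last $Y^1$ has value at least $1-1/(2k)$. By integrality, she gives no token to $q_1$. Thus $u$ has zero regret, and the solution is within quota.

\emph{Unsatisfiable formulas.} Give the added voters $\lambda_v=1/M$, so that again $\sum_v\lambda_v\le47$. Suppose that an integer solution has $\sum_v\lambda_vr_v\le R$ in some block. Then Lemma~\ref{lem:detect} applies and all modules work, so the tail ends in a layer that holds $-\sigma$. The best response of $u$ therefore gives at least $3t/4$ tokens to a candidate to whom she gives at most $t/2$. This contradicts $r_u\le R$. Summing over the blocks, some voter has regret at least $hR/47=\sqrt{hK}/(47\Gamma)$. Since $h\ge m/7$, the theorem follows.
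\end{proof}

\section{Outlook}

We determined, up to a constant factor, how well delegations of token ballots can be respected with at least four candidates. Any discrete existence theorem that covers these ballots, for pure solutions or for lotteries judged ex post, must allow regret of order $\min\{K,\sqrt{mK},wm\}$. For a platform that uses (EP-TI) or (WCC) with $K\ge m$, a cap on the weights improves the order of the worst case only if the cap is of smaller order than $\sqrt{K/m}$.

Several questions remain. The constants in Theorem~\ref{thm:main} are far apart, and closing the gap would matter for realistic numbers of tokens. Our lower bound uses $O(\log K)$ voters, and we do not know the order of the regret under (EP) when the numbers of voters and candidates are both fixed. It would also be interesting to determine how the largest error on a single candidate depends on $m$.

\begin{thebibliography}{9}
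\bibitem{AS} Y.~Azrieli and E.~Shmaya. Lipschitz games. \emph{Mathematics of Operations Research}, 38(2), 2013. arXiv:1107.1520.
\bibitem{BY} M.~L. Balinski and H.~P. Young. \emph{Fair Representation}. Yale University Press, 1982.
\bibitem{BT} M.~Brill and N.~Talmon. Pairwise liquid democracy. In \emph{IJCAI}, 2018.
\bibitem{CCV} J.~Cembrano, J.~Correa, and V.~Verdugo. Multidimensional political apportionment. \emph{Proceedings of the National Academy of Sciences}, 119(15), 2022.
\bibitem{DGP} C.~Daskalakis, P.~W. Goldberg, and C.~H. Papadimitriou. The complexity of computing a Nash equilibrium. \emph{SIAM Journal on Computing}, 39(1), 2009.
\bibitem{DP} C.~Daskalakis and C.~H. Papadimitriou. Computing equilibria in anonymous games. In \emph{FOCS}, 2007.
\bibitem{DFHM} A.~Deligkas, J.~Fearnley, A.~Hollender, and T.~Melissourgos. Pure-Circuit: Strong inapproximability for PPAD. In \emph{FOCS}, 2022. arXiv:2209.15149.
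\bibitem{KKST} M.~K\"oppe, M.~Kouteck\'y, K.~Sornat, and N.~Talmon. Fine-grained liquid democracy for cumulative ballots. arXiv:2208.14441, 2022. Conference version in \emph{AAMAS}, 2024. Numbering refers to the 2022 version.
\end{thebibliography}

\end{document}
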